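# Counting the remaining defeats to bound the losing probability in monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the monotone game of Apolloni, Bassis, Gaito, Malchiodi and Zoppis, a player faces independent, identically distributed instances and raises his strength after each defeat. Their main theorem encloses the distribution of his final losing probability between two Binomial tails. This distribution is of fiducial type: the observed statistics are held fixed and the game is unknown. We prove the theorem in a few lines, with a sharper lower bound, from the remark that every sampled instance he would still lose was a defeat when he met it. The same remark gives their bound on the batch size, with the same constants. A separate argument shows that their confidence interval also has the nominal frequency of coverage, when the game and the number of contests are fixed in advance.

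*Keywords:* Monotone games; Algorithmic inference; Twisting argument; Confidence intervals; Computational learning

## 1. Introduction

A learner who corrects himself after each mistake cannot use his mistakes directly as a test of his final performance, since they were made by earlier versions of himself. Apolloni et al. [1] isolated this difficulty in the following match between Alice (A) and Bob (B), which they had also studied in [2].

**Game_1.** *A and B compete on instances drawn independently from one unknown distribution. Each has a strength, taken from a finite ordered set, and:*

- *A never changes her strength;*
- *on any instance, a greater strength gives B a result at least as good, and with the top strength he never loses;*
- *B moves up to the next strength after each defeat, and otherwise stays where he is.*

After $m$ contests B knows the number $k$ of his defeats, which is also the number of his strength updates. He also knows the number $\widetilde k$ of *remaining defeats*, i.e. the lost contests that he would lose again with his present strength. He wants to assess the probability $U_k$ of losing on a fresh instance. Let $\Theta_\varepsilon$ and $\Psi_\varepsilon$ be Binomial variables with parameters $(m,\varepsilon)$ and $(k,\varepsilon)$. The main result of [1], Theorem 19 there, states that

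$$\mathrm P(\Theta_\varepsilon\ge\widetilde k)\ \ge\ \mathrm P(U_k\le\varepsilon)\ \ge\ \mathrm P(\Psi_\varepsilon\ge\widetilde k+1). \tag{1}$$

The middle term is understood in the sense of Algorithmic Inference, a descendant of Fisher's fiducial argument [3], which we make precise in Section 2.3.

The proof in [1] treats the two sides differently. The left one combines a twisting argument with a claim about the dependence among the draws. The right one passes to a simplified process with independent updating draws, applies Tukey's statistically equivalent blocks [4] to it, and returns to the true process by two comparisons of conditional measures. The companion bound on the batch size (Theorems 14 and 15 of [1]) uses sentry points and the detail of a concept class. Our comparison is with [1]. We have not consulted the earlier version [2], and know of no proof by other authors.

We replace these tools with one identity: $\widetilde k$ is the number of points of the *whole* sample that lie in the final losing set. The whole sample is independent, so the dependence among the defeats never has to be examined. Both sides of (1) follow at once, even with $\Theta_\varepsilon$ in place of $\Psi_\varepsilon$ (Theorem 6), and so does the batch bound (Theorem 3). No result of [1] is used.

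A fiducial interval need not have the nominal frequency of coverage. We therefore prove in addition that the interval derived from (1) does have it, for a fixed Game_1 and a fixed $m$ (Theorem 8 and Corollary 9). The proof of (1) does not depend on this addition.

The techniques are classical. Once the identity is available, (1) reduces to the Bernoulli argument of [1, Section 2.1], which places the parameter between two consecutive uniform order statistics. That argument is found in Dempster [5] (see also [6, Section 3.1]) and leads to the limits of Clopper and Pearson [7]. Turning a bound on the number of mistakes into a sample size is an idea of Valiant [8], developed by Littlestone [9], and we estimate the resulting tail by Chernoff's method [10]. The coverage proof borrows the randomization of Stevens [11], the exchange argument of Neyman and Pearson [12], and a telescoping sum in the manner of Benjamini and Yekutieli [13].

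Section 2 sets up the framework and proves the identity. Sections 3 and 4 deal with the batch bound and with (1). Section 5 concerns coverage, and Section 6 collects some final comments.

## 2. The probabilistic framework

Capital letters denote random variables and small letters their values. We write

$$b_r(j,y)=\sum_{i=j}^{r}\binom ri y^i(1-y)^{r-i}$$

for the probability that a Binomial variable with parameters $(r,y)$ is at least $j$. Repeated instances are counted with multiplicity.

### 2.1. From instances to seeds

**Definition 1.** A *profile* is a sequence $1\ge p_0\ge p_1\ge\dots\ge0$. Its *run* on the *seeds* $x_1,\dots,x_m\in(0,1)$ starts from $k_0=0$. Contest $t$ is a *defeat* if $x_t\le p_{k_{t-1}}$. In this case $k_t=k_{t-1}+1$, and otherwise $k_t=k_{t-1}$. We put $k=k_m$ and $u=p_k$, and denote by $\widetilde k$ the number of defeats whose seed is at most $u$.

Game_1 is a run on independent uniform seeds $X_1,\dots,X_m$. Indeed, let $L_j$ be the set of instances that B loses after $j$ updates, empty from the top strength onwards, and let $p_j$ be its probability. These sets are nested, so an instance $s$ affects the game only through the number $\#\{j:s\in L_j\}$. This number exceeds $j$ with probability $p_j$, and hence has the same law as $\#\{j:X_t\le p_j\}$.

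### 2.2. Counting below the final threshold

Let $N(y)=\#\{t\le m:x_t\le y\}$. This is a non-decreasing function of $y$. With independent uniform seeds and fixed $y$, it is Binomial with parameters $(m,y)$.

**Fact 2.** *In every run, $N(u)=\widetilde k\le k$.*

**Proof.** If $x_t\le u$, then $x_t\le p_k\le p_{k_{t-1}}$, so contest $t$ was a defeat. □

### 2.3. Two readings of a probability

In the *frequency reading* the profile is fixed and the seeds are random. The run produces random variables $K$, $\widetilde K$ and $U=p_K$. We use this reading in Sections 3 and 5.

The middle term of (1) is not a conditional probability in this model, because $U$ is constant given $K=k$. It belongs to the *fiducial reading*, described in [1, Section 2.1] and used in Section 4. Here the observed statistics are frozen and the seeds keep their uniform law. The unknown parameter is random because it must reproduce those statistics from those seeds. In formal terms, fix integers $0\le\widetilde k\le k\le m$, and let $U_k$ be a random variable on the same probability space as the independent uniform seeds. We call $U_k$ *compatible* with $(k,\widetilde k)$ if, almost surely, some profile has a run on these seeds with $k$ updates, $\widetilde k$ remaining defeats and final value $U_k$. The profile may vary with the outcome.

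We shall prove (1) for every compatible variable, so it does not matter how one chooses among the games that explain the observation.

## 3. Fixing the number of contests in advance

**Theorem 3.** *Let a fixed profile have $p_n=0$, where $n\ge2$. For $0<\varepsilon,\delta<1$ put*

$$M=\max\left\{\frac2\varepsilon\ln\frac1\delta,\ \frac{5.5\,(n-1)}{\varepsilon}\right\}.$$

*After $m\ge\lfloor M\rfloor$ contests, $\mathrm P(U\ge\varepsilon)\le\delta$.*

**Proof.** If $U\ge\varepsilon$, then $K\le n-1$, and Fact 2 gives $N(\varepsilon)\le N(U)\le n-1$. With $z=0.8\,\varepsilon$, Markov's inequality for $5^{-N(\varepsilon)}$ yields

$$\mathrm P(U\ge\varepsilon)\le \mathrm P(N(\varepsilon)\le n-1)\le5^{n-1}(1-z)^m .$$

Since $\ln5<0.3\cdot5.5$, we have $5^{n-1}\le e^{0.3M\varepsilon}$. Since $(M-1)z\ge4.4-0.8>2$, we have

$$-m\ln(1-z)\ge(M-1)(z+z^2/2)\ge Mz=0.8M\varepsilon .$$

The probability is therefore at most $e^{-M\varepsilon/2}\le\delta$. □

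**Corollary 4** (Theorems 14 and 15 of [1]).

*(a) If the instances are knapsack problems with at most $n\ge2$ objects and B uses Sahni's algorithm [14], then $\lfloor M\rfloor$ contests give accuracy $\varepsilon$ with confidence $1-\delta$.*

*(b) Consider a search problem on instances of length $n$, with totally ordered solutions. Suppose that each player's algorithm has polynomially many strengths, that its solution never worsens as the strength grows, and that both algorithms return the same solution at top strength. Then a number of contests polynomial in $n,1/\varepsilon,1/\delta$ gives the same guarantee.*

**Proof.** (a) With strength $\gamma$, Sahni's algorithm completes greedily each feasible set of at most $\gamma$ objects and keeps the best result. Its value is non-decreasing in $\gamma$ and optimal at $\gamma=n$. Thus $p_n=0$.

(b) The losing sets are nested. At top strength B obtains the best solution that A's algorithm can return, so he cannot lose. If he has $q(n)$ strengths, apply Theorem 3 with $\max\{q(n),2\}$ in place of $n$. □

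**Remark 5.** Theorem 15 of [1] also bounds the computing time when both players use the same algorithm. If the algorithm is polynomial in $n$ and in the strength, numbered by rank, then B makes polynomially many calls of polynomial cost. Suppose instead that only A's calls are known to take polynomial time. We adopt the conventions implicit in [1], that B starts no higher than A and that the cost does not decrease with the strength. At A's strength B always ties, so he never goes beyond it. His calls thus cost no more than hers, and the total is again polynomial.

## 4. Following a single game

In [1], inequality (1) is stated for the following urn version of the game.

**Game_2.** *A row of $\ell$ balls is divided by a cursor, with white balls on its left and gray balls on its right. Balls are drawn uniformly with replacement. After each gray draw the cursor moves right by an arbitrary non-negative amount, whitening the balls it passes. Here $k$ counts the gray draws, $\widetilde k$ counts the draws whose ball is still gray at the end, and $U_k$ is the final fraction of gray balls.*

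Number the balls from the right, and let the seed $x_t$ select ball $\lceil\ell x_t\rceil$. This ball is gray exactly when $x_t$ is at most the current gray fraction. Hence every play of Game_2 is a run in the sense of Definition 1, however the shifts are chosen, with $p_j$ the gray fraction after $j$ updates. The next theorem thus covers both games.

**Theorem 6** (Theorem 19 of [1], sharpened). *For every $U_k$ compatible with $(k,\widetilde k)$ and every $\varepsilon\in[0,1]$,*

$$b_m(\widetilde k,\varepsilon)\ \ge\ \mathrm P(U_k\le\varepsilon)\ \ge\ b_m(\widetilde k+1,\varepsilon)\ \ge\ b_k(\widetilde k+1,\varepsilon). \tag{2}$$

*In particular, (1) holds.*

**Proof.** By Fact 2, $N(U_k)=\widetilde k$ almost surely. As $N$ is non-decreasing,

$$\big(N(\varepsilon)\ge\widetilde k\big)\ \Leftarrow\ \big(U_k\le\varepsilon\big)\ \Leftarrow\ \big(N(\varepsilon)\ge\widetilde k+1\big).$$

Taking probabilities gives the first two inequalities, because $N(\varepsilon)$ is Binomial with parameters $(m,\varepsilon)$. The third holds because $k\le m$. □

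**Remark 7.** Compatible variables exist. Let $X_{(1)}<\dots<X_{(m)}$ be the ordered seeds, with $X_{(0)}=0$ and $X_{(m+1)}=1$. Take any $u\in[X_{(\widetilde k)},X_{(\widetilde k+1)})$ and any $a\ge u$ in $[X_{(k)},X_{(k+1)})$. For Game_2 take both rational, and let $\ell$ be a common denominator. Put $p_j=a$ for $j<k$ and $p_j=u$ for $j\ge k$. The defeats are then exactly the $k$ smallest seeds, and $\widetilde k$ of them remain.

So almost every seed vector can explain the observation, and requiring compatibility does not condition the law of the seeds. Letting $u$ approach either end of its range shows that the first two inequalities of (2) cannot be improved for $0<\varepsilon<1$.

## 5. Replaying the game

### 5.1. Checking the frequency of coverage

We now show that the two tails in (1) are also valid in the frequency reading. Call *record* the binary string telling which contests were defeats.

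**Theorem 8.** *Fix a profile, the number $m$ of contests and $\alpha\in(0,1)$. Then*

*(a) $\mathrm P\big(b_K(\widetilde K+1,U)\ge1-\alpha\big)\le\alpha$, even conditionally on the record;*

*(b) $\mathrm P\big(b_m(\widetilde K,U)\le\alpha\big)\le\alpha$.*

**Proof.** (a) Fix a record of positive probability, with $k$ defeats. It determines $U=p_k$ and the threshold used in each contest, so it confines each seed to a fixed interval. Given the record, the seeds are therefore independent, and those of the defeats are uniform on $(0,p_0],\dots,(0,p_{k-1}]$.

Thus $\widetilde K$ is a sum of $k$ independent Bernoulli variables with means $p_k/p_i\ge p_k$, for $0\le i<k$. It stochastically dominates a Binomial variable $\Psi$ with parameters $(k,p_k)$. The event in (a) is $\{\widetilde K\le d\}$, where $d\ge-1$ is the largest integer with $\mathrm P(\Psi\le d)\le\alpha$. Its conditional probability is at most $\mathrm P(\Psi\le d)\le\alpha$.

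(b) Write $N_j=N(p_j)$, and let $V$ be uniform on $(0,1)$ and independent of the seeds. Since $N_j+V$ has a continuous law, there is a least $w_j$ for which the event

$$A_j=\{N_j+V>w_j\}$$

has probability $\alpha$. If an integer $c$ satisfies $b_m(c,p_j)\le\alpha$, then $\mathrm P(N_j+V>c)\le\alpha$, whence $w_j\le c$. So $b_m(N_j,p_j)\le\alpha$ implies $A_j$. By Fact 2, it is enough to bound $\sum_j\mathrm P(K=j,A_j)$. We claim that

$$\mathrm P(K>j,\,A_{j+1})\le\mathrm P(K>j,\,A_j). \tag{3}$$

Granting this, the sum telescopes:

$$\sum_{j=0}^m\mathrm P(K=j,A_j)\le\sum_{j=0}^m\big[\mathrm P(K\ge j,A_j)-\mathrm P(K\ge j+1,A_{j+1})\big]=\mathrm P(A_0)=\alpha .$$

To prove (3), put $f(c)=\mathrm P(K>j\mid N_j=c)$ for the possible values $c$ of $N_j$. We use three observations.

1. *Both $A=A_j$ and $A=A_{j+1}$ satisfy $\mathrm P(K>j,A)=\mathrm E[f(N_j)\mathbf 1_A]$.* The event $K>j$ involves only comparisons with $p_0,\dots,p_j$, so it is determined by the values $\max\{X_t,p_j\}$. Given these values, the $N_j$ seeds in $(0,p_j]$ are independent and uniform there. The conditional probability of $A$ is thus a function of $N_j$ alone.

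2. *The function $f$ is non-decreasing.* Given $N_j=c$, the seeds are $c$ uniform points of $(0,p_j]$ and $m-c$ uniform points of $(p_j,1)$, independent and in random order. We can pass from $c$ to $c+1$ by lowering one seed. Lowering seeds cannot decrease $K$, by induction on $t$: when the two runs are level, a defeat on the higher seed is also a defeat on the lower one, and a run that is behind gains at most one update per contest.

3. *The events $A_j\setminus A_{j+1}$ and $A_{j+1}\setminus A_j$ are equally probable,* because $\mathrm P(A_j)=\mathrm P(A_{j+1})$. Moreover $N_j\ge\lfloor w_j\rfloor$ on the first and $N_j\le\lfloor w_j\rfloor$ on the second.

By 2 and 3, the integral of $f(N_j)$ over $A_j$ is at least its integral over $A_{j+1}$. By 1, this is (3). □

**Corollary 9** (cf. Corollary 20 of [1]). *For $0<\delta<1$, let $l_i$ be the $\delta/2$ quantile of the Beta law with parameters $(\widetilde k,m-\widetilde k+1)$, and $l_s$ the $1-\delta/2$ quantile of the Beta law with parameters $(\widetilde k+1,k-\widetilde k)$. Drop the lower limit if $\widetilde k=0$ and the upper limit if $\widetilde k=k$. Then the interval $(l_i,l_s)$ misses the losing probability on each side with probability at most $\delta/2$. This holds in the fiducial reading for every compatible $U_k$, and in the frequency reading for every fixed profile and fixed $m$.*

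**Proof.** For $1\le j\le r$, the increasing continuous function $b_r(j,\cdot)$ is the distribution function of the Beta law with parameters $(j,r-j+1)$. Hence $b_m(\widetilde k,l_i)=\delta/2$ and $b_k(\widetilde k+1,l_s)=1-\delta/2$. For the fiducial reading, use (2) with $\varepsilon=l_i$ and with $\varepsilon\uparrow l_s$. For the frequency reading, use Theorem 8 with $\alpha=\delta/2$. □

### 5.2. Locating the limits of the guarantee

**Example 10.** Let $m=2$ and $\alpha=9/25$.

- *Theorem 8(a) fails with $m$ in place of $K$.* Take $p_0=p_1=4/5$ and $p_2=2/5$. The inequality $b_2(\widetilde K+1,U)\ge16/25$ holds when at most one seed is below $4/5$, and also when both seeds lie in $(2/5,4/5]$. These cases have total probability $9/25+4/25>\alpha$. The improvement of (2) over (1) is therefore only fiducial, and the choice of $\Psi_\varepsilon$ in [1] is the one that guarantees coverage.

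- *Theorem 8(b) needs a fixed profile.* Start Game_2 with gray fraction $3/5$. Move the cursor only if a white draw is followed by a gray one, and then reduce the fraction to $1/5$. The inequality $b_2(\widetilde K,U)\le\alpha$ holds when both seeds are below $3/5$, and also when $X_1>3/5$ and $X_2\le1/5$. The total probability is $9/25+2/25>\alpha$. Such shifts cannot arise from Game_1.

## 6. Conclusions

The batch bound and the on-line bounds of [1] both follow from Fact 2, the first by one Binomial tail estimate and the second by the monotonicity of a counting function. For a fixed Game_1 and a fixed number of contests, the resulting interval is also a confidence interval in the ordinary sense.

Since Theorem 8(a) holds for each record, the upper limit remains valid when B stops by a rule that looks only at the record. We make no claim about coverage under a stopping rule that also inspects $\widetilde K$. That question lies outside the statement of (1), and is a natural subject for further work.
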